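# How to split a flow when routing tables are small?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A flow is deployed as a set of paths, and each path takes an entry in the table of every router that it visits. Hartman, Hassidim, Kaplan, Raz and Segalov showed that all but an ε-fraction of a flow can be carried on O(1/ε²) times the minimum number of paths. They named the maximum number of paths through a vertex, which we call the *load*, as an objective that had not been studied. We determine its bicriteria approximability.

Suppose that a flow has a decomposition into k paths with load b. For every fixed ε we route a (1−ε)-fraction of it with load O(b log k / log log k). We prove that this factor is optimal up to a constant, unless NP has quasi-polynomial time algorithms. This holds even if b = 1 and only 1% of the flow has to be routed.

The flows in this lower bound have cycles. For acyclic flows with m arcs, in which disjoint paths carry 99% of the flow, we prove a lower bound of log m / (log log m)^{1+o(1)} on the load with which a polynomial algorithm can route 1%. This bound assumes that 3SAT formulas of size N cannot be decided in time 2^{N^{o(1)}}. Under the same assumption we determine the approximability of maximum flow with tables of size b: it is 1 + (log m)/b, up to a factor of (log log m)^{1+o(1)}.

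## I. INTRODUCTION

A traffic engineering system typically computes a flow as a value on each link, and then installs it as a set of weighted paths. There are many ways to split a given flow into paths, and they use different amounts of router memory. Hartman et al. [14] studied the problem of minimizing the number of paths. They proved that it is APX-hard. They also showed that it becomes much easier if we may leave an ε-fraction of the flow unrouted: there is then an approximation ratio that depends only on ε.

The limit that motivates the problem, however, is local. Each router has its own table, and it stores only the paths that go through it. A decomposition with a million paths is harmless if every router sees a few of them, and one with a thousand paths is useless if they all meet at a small router. Hartman et al. mention the maximum number of paths through a vertex as a further objective, and leave it open.

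Does giving up a little flow also make the local problem easy? There is a reason to hope so. Bounding the number of paths through a vertex is hard when there are many source-sink pairs, because each path must reach its own sink. With a single flow, two paths that meet can exchange their continuations, and this freedom is what makes single commodity problems tractable.

We show that the answer is no, and we find the exact order of the loss.

### A. Our Results

The *load* of a set of paths is the largest number of them that go through one vertex, other than the source and the sink. We denote the number of arcs by m.

1) **An algorithm.** Suppose that a flow has a decomposition into k paths, at most b(v) of which go through each vertex v. Given k and b, we route a (1−ε)-fraction of the flow on O(k/ε) paths, of which O(b(v)/ε + log(k/ε)) go through v. For fixed ε, another choice of parameters exceeds every table by a factor of only O(log k / log log k) (Theorem III.1).

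2) **A matching lower bound.** Unless NP has quasi-polynomial time algorithms, no polynomial algorithm routes a fixed fraction of the flow with load o(log k / log log k), even if the flow decomposes into k disjoint paths (Theorem IV.1). These flows have cycles, as the model of [14] allows.

3) **Acyclic flows.** It is hard to distinguish acyclic flows in which disjoint paths carry almost everything from acyclic flows in which, for every C, paths of load C carry at most about a C/L fraction (Theorem IV.2). This is NP-hard for every constant L. It holds with L = log m / (log log m)^{1+o(1)} unless 3SAT can be solved in time 2^{N^{o(1)}}. It remains true if we count paths only on arcs, and let them use arcs in both directions.

4) **Tables that cannot be exceeded.** If all tables have size at least b, we approximate the maximum flow that fits in them within O(1 + (log m)/b) (Theorem III.2). Under the last assumption above, this is optimal up to a factor of (log log m)^{1+o(1)} (Corollary IV.3). So tables of roughly logarithmic size are both necessary and sufficient for a constant ratio.

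The algorithms use standard tools, and our main contribution is the lower bound. Its instances have L levels of paths. All levels carry the same total flow, but the paths of each level are much narrower and much more numerous than those of the previous one. Two different obstacles keep the levels from exchanging routes. A wide path cannot use a narrow arc, because of its capacity. A narrow path can use a wide arc, but the table admits only a few such paths, and they carry almost nothing. We use this to make every level answer the questions of a PCP. If the formula is unsatisfiable, then each level that is routed adds one more path to a common arc.

One case remains open. We do not know whether a constant factor is possible for a flow that is acyclic and has a *complete* decomposition of small load. In Theorem IV.2 the disjoint paths carry a (1−δ)-fraction of the flow, for an arbitrarily small constant δ.

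### B. Related work

Vatinlen et al. [21] proved that minimizing the number of paths is strongly NP-hard. Later work on this objective includes a fixed parameter algorithm [15] and approximations for restricted graphs and for signed weights [6], [12]. Baier, Köhler and Skutella [5] gave a 2-approximation for the maximum flow on k paths. None of these results controls the number of paths at individual vertices.

Cohen, Lewin-Eytan, Naor and Raz [9] introduced maximum multicommodity flow with bounded forwarding tables, and gave bicriteria approximation algorithms for it. Nakibly, Cohen and Katzir [17] studied other measures of the forwarding resources used by a split flow. Our algorithm groups paths by size and rounds each group as an integral flow, as Kolliopoulos and Stein [16] do for unsplittable flow.

With many source-sink pairs, randomized rounding gives congestion O(log m / log log m) [18], and Chuzhoy, Guruswami, Khanna and Talwar [7] proved a matching hardness result for directed graphs. Their reduction relies on the distinct sinks.

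Two ideas in our construction come from earlier work. The first is to use capacities to keep wide paths off narrow arcs. It appears in Guruswami et al. [13], Azar and Regev [4], and Shepherd and Vetta [20]. The closest of these results is the logarithmic hardness of confluent flow in [20]. These reductions separate disjoint paths from paths that meet in pairs, whereas we need many paths to meet at one point. The second idea is to accumulate load along nested intervals, as in the Ω(log log n) bounds of Chuzhoy and Naor [8] for congestion and machine minimization. Our lower bound must also survive the removal of most of the flow. Finally, the list decoding step in Lemma IV.4 is the usual one for minimization versions of label cover (see [11]).

## II. PRELIMINARIES

A *network* is a directed graph with a source s, a sink t, and positive rational capacities c(e). Parallel arcs are allowed. Vertices other than s and t are *inner*.

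A *routing* is a collection of simple paths from s to t with positive weights, such that the total weight on each arc is at most its capacity. Its *value* is the sum of the weights. The *load* of a vertex or an arc is the number of paths that contain it. The load of the routing is the largest load of an inner vertex.

A *flow* f satisfies conservation at the inner vertices, and its value F is the net flow out of s. We regard f as a network with capacities f(e). As in [14], a *decomposition* of f is a routing of value F in this network. What it leaves over is a circulation, which is zero if f is acyclic.

Given integer table sizes b(v) ≥ 1, let OPT_k be the largest value of a routing with at most k paths in which every inner vertex v has load at most b(v). Let OPT be the same quantity with no bound on k. Once the paths are fixed, the best weights solve a linear program with m constraints, and a basic solution has at most m positive weights. Hence OPT = OPT_m.

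For a flow x we write |x| for its value and x(v) for the amount that passes through v. The next lemma follows from the integrality of maximum flow, after splitting each inner vertex into an arc.

**Lemma II.1.** *Let x be a flow in a graph with no arc entering s or leaving t. In polynomial time we can find simple paths from s to t with positive integer multiplicities, whose sum X satisfies |X| = ⌈|x|⌉, X(e) ≤ ⌈x(e)⌉ and X(v) ≤ ⌈x(v)⌉.*

A *q-CSP* consists of M constraints, each on q distinct variables over an alphabet Σ with |Σ| ≥ 2. Its *value* is the largest fraction of the constraints that one assignment satisfies. We use the following known results.

**Theorem II.2.** *A 3SAT formula of size N can be transformed deterministically into a q-CSP that is satisfiable if the formula is, and has value less than η otherwise, with either of the following parameters.*

*(i) ([2], [3], [19]) Any η < 1/2, with q = 2 and |Σ| = η^{−O(1)}. Both M and the running time are N^{O(log(1/η))}.*

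*(ii) ([10, Theorem 1.4]) η = N^{−c₁} and q ≤ (log log N)^{c₀}, for constants c₀, c₁ > 0. The alphabet size, M and the running time are polynomial in N.*

## III. BI-CRITERIA APPROXIMATION

The algorithm of [14] cuts the flow into pieces of one common size. This can turn one wide path into many paths through the same router. We use a geometric sequence of sizes instead.

Delete the arcs that enter s or leave t, since no routing uses them. Let W be the largest weight that a single path can carry, so W ≤ OPT_k. Fix an integer ρ ≥ 2 and a number 0 < α < 1, and let h = ⌈log_ρ(k/α)⌉. For i = 0, …, h put θ_i = Wρ^{−i} and μ_i = αθ_i. Let G_i consist of the arcs of capacity at least θ_i.

We solve the following linear program, whose variables are flows x_i in G_i:

$$
\begin{aligned}
\max\ \sum_i \mu_i|x_i| \quad\text{s.t.}\quad
&\sum_i \mu_i x_i(e)\le c(e) &&\text{for every arc } e,\\
&\sum_i x_i(v)\le \rho\, b(v)/\alpha &&\text{for every inner vertex } v,\\
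&\sum_i |x_i|\le \rho k/\alpha .
\end{aligned}
$$

Its optimum is at least (1−α)OPT_k. To see this, take an optimal routing with at most k paths. The paths of weight less than θ_h carry at most kθ_h ≤ αW ≤ α·OPT_k in total, and we discard them. Every other path has a weight w with θ_i ≤ w < ρθ_i for some i. It lies in G_i, and we add w/μ_i < ρ/α units along it to x_i. This gives a feasible solution.

We apply Lemma II.1 to each x_i, and give a path of multiplicity z the weight zμ_i. Rounding adds at most μ_i to an arc e, and only when θ_i ≤ c(e). So the total increase on e is at most

$$\sum_{i:\ \theta_i\le c(e)}\mu_i\ \le\ 2\alpha\, c(e). \tag{1}$$

Finally, we divide all weights by 1+2α.

**Theorem III.1.** *Given a network, table sizes b, an integer k, 0 < ε < 1 and an integer ρ ≥ 2, we can find in deterministic polynomial time a routing of value at least (1−ε)OPT_k in which every inner vertex v has load at most*

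$$3\rho\, b(v)/\varepsilon+\log_\rho(3k/\varepsilon)+2 .$$

*The number of paths satisfies the same bound with k in place of b(v).*

*Proof:* Take α = ε/3. By (1) the output is a routing. Its value is at least (1−α)OPT_k/(1+2α) ≥ (1−ε)OPT_k. The load of v is at most Σ_i ⌈x_i(v)⌉ ≤ ρb(v)/α + h + 1. The number of paths is bounded in the same way. ∎

If a flow of value F has a decomposition into k paths that fits in the tables, then OPT_k ≥ F. Taking ρ = 2 gives load O(b(v)/ε + log(k/ε)). For fixed ε and large k, taking ρ = ⌈√(log k)⌉ gives load O(b(v) log k / log log k).

If the tables may not be exceeded, we keep only some of the sizes.

**Theorem III.2.** *If b(v) ≥ b for every inner vertex v, then we can find in deterministic polynomial time a routing that fits in the tables and has value Ω(min{1, b/log(2m)})·OPT.*

*Proof:* Solve the linear program with k = m, ρ = 2 and α = 1/2. Keep the r = min{h+1, ⌈b/2⌉} flows with the largest values of μ_i|x_i|, divide them by 8, and round them by Lemma II.1.

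The load of v is less than b(v)/2 + r ≤ b(v) + 1/2, so it is at most b(v). By (1), the weight on an arc e is at most 9c(e)/8. After multiplying the weights by 8/9 we have a routing of value at least r·OPT/(18(h+1)). Since h+1 ≤ log₂ m + 3, the theorem follows. ∎

## IV. HARDNESS RESULTS

In this section we prove two theorems. The first shows that Theorem III.1 is tight for fixed ε.

**Theorem IV.1.** *Assume that NP ⊄ DTIME(N^{polylog N}). There is a constant c₂ such that no polynomial algorithm, given a flow f of value F and an integer k, distinguishes between the following cases.*

*Yes: f has a decomposition into k paths with load 1.*

*No: for every C ≥ 1, every routing of load at most C in f has value at most c₂·CF·(log log k)/(log k).*

Thus routing a β-fraction of the flow forces a polynomial algorithm to use load Ω(β log k / log log k). The second theorem gives nearly the same bound without cycles.

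**Theorem IV.2.** *Fix 0 < δ < 1. No polynomial algorithm, given an acyclic integral flow f of value F with m arcs, distinguishes between the following cases.*

*Yes: some routing of load 1 in f has value at least (1−δ)F.*

*No: for every C ≥ 1, every routing in f with at most C paths on each arc has value at most (1+δ)CF/L, even if its paths may use arcs in both directions.*

*This holds for each of the following choices of L:*

*(a) any constant, unless P = NP;*

*(b) L = (log m)^{1−ε} for any fixed 0 < ε < 1, unless NP ⊆ DTIME(N^{polylog N});*

*(c) L = log m / (log log m · (log log log m)^{c₃}) for some constant c₃, unless 3SAT can be solved in time 2^{N^{o(1)}}.*

In these instances every arc has an inner endpoint, so the No case also applies to all routings of load at most C. Taking δ = 1/4 and C = b gives the following.

**Corollary IV.3.** *Let L be as in Theorem IV.2, under the corresponding assumption. If all tables have size b ≤ L/2, then OPT cannot be approximated in polynomial time within a factor of L/(2b), even in acyclic networks.*

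Both theorems come from one construction. We first put the CSP into a convenient form.

### A. Test systems

A *test system* consists of:

- a set U of *questions*;
- disjoint nonempty sets A_u of *answers*, one for each u ∈ U, whose union is denoted A;
- nonempty *tests* Q_{r,g} ⊆ A, indexed by a *round* r ∈ [R] and a *column* g ∈ [B].

We require that the first and last rounds have the same tests, that is, Q_{1,g} = Q_{R,g} for all g. The case R = 1 is allowed. The *size* of the system is Z = |A|RB.

A *selection* is a set X ⊆ A with at most one answer for each question. Its *density* is |X|/|U|. It *hits* a test if it intersects it. For 0 < γ ≤ 1/2, we say that the system is

- *γ-local* if |A| ≤ γB|U| and every test has at most γ|U| elements;
- *γ-avoidable* if some selection of density 1 hits at most γB tests in every round;
- *γ-unavoidable* if every selection of density at least γ hits at least (1−γ)B tests in some round.

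Note that a γ-local system has B ≥ 1/γ and |U| ≥ 1/γ.

**Lemma IV.4.** *Let Ψ be a q-CSP with M constraints, each of which is satisfiable by itself. Let 1/γ ≥ 2 be an integer, and let Λ = |Σ|^q + 2/γ. In time polynomial in Λ and the size of Ψ, we can construct a γ-local test system with |U| = 3Λ²M and Z = (ΛM)^{O(1)}, such that*

- *if Ψ is satisfiable then the system is γ-avoidable;*
- *if Ψ has value less than γ^{7q} then the system is γ-unavoidable.*

*We may also require either R = 1 or B ≤ 4Λ², as we choose.*

*Proof:* Replace Ψ by 3Λ² disjoint copies of itself. This does not change its value. The questions are the constraints, and the answers to a constraint are the assignments to its variables that satisfy it.

An *occurrence* is a pair (u,z), where z is a variable of the constraint u. For every occurrence (u,z) and every σ ∈ Σ we define a *basic test*. It consists of all the answers, to any question, that give z the value σ. A basic test has at most ΛM elements, since z belongs to one copy of Ψ.

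We divide the occurrences into rounds of S occurrences each. To obtain R = 1 we take S = q|U|, and to obtain B ≤ 4Λ² we take S = 1. Choose a prime P with SΛ ≤ P ≤ 2SΛ. Add empty basic tests until each round has exactly P basic tests, and index them by Z_P. Let d = ⌊γP/S⌋. Since γP/S ≥ 2, we have

$$\gamma P/(2S)\le d\le 2\gamma\Lambda .$$

Each round has B = P² tests, one for each (y,y′) ∈ Z_P². This test is the union of the basic tests with indices y + y′, y + 2y′, …, y + dy′. For a random test these d indices are uniform and pairwise independent.

To make all tests nonempty, we add a dummy answer to one question and put it in every test. If there is more than one round, we repeat the first round at the end.

Every test has at most 2γΛ²M + 1 ≤ γ|U| elements. Also |A| ≤ Λ|U| ≤ γΛ²|U| ≤ γB|U|. So the system is γ-local.

A satisfying assignment defines a selection of density 1 that hits exactly S basic tests in each round. It therefore hits at most a dS/P ≤ γ fraction of the tests of each round.

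Now suppose that Ψ has value less than γ^{7q}, and let X be a selection of density at least γ. If X contains the dummy then it hits all tests, so assume that it does not. Let V(z) be the set of values that answers in X give to z, and let K = 2/γ². We claim that

$$\sum_{u\in U}\ \sum_{z\in u}|V(z)|>Kq|U| . \tag{2}$$

Otherwise, by Markov's inequality, at least γ|U|/2 of the questions answered by X have Σ_{z∈u}|V(z)| ≤ 2Kq/γ. For each of them Π_{z∈u}|V(z)| ≤ (4/γ³)^q, by the inequality of arithmetic and geometric means. Give every variable z with V(z) ≠ ∅ an independent uniform value from V(z). The expected fraction of satisfied constraints is at least (γ/2)(γ³/4)^q ≥ γ^{7q}, a contradiction.

The left side of (2) counts the basic tests that X hits, before the first round is repeated. So in some round X hits more than KS basic tests. For a random test of that round, let Y be the number of its d indices whose basic tests are hit. Then E[Y] > dKS/P ≥ 1/γ. Pairwise independence gives Var[Y] ≤ E[Y]. By Chebyshev's inequality, Pr[Y = 0] ≤ γ. ∎

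The assumption on the individual constraints is harmless. If one of them cannot be satisfied, then we already know that the formula is unsatisfiable.

### B. The network

Fix a γ-local test system and an integer L ≥ 1. Let

$$w_j=\frac{1}{|U|B^{\,j-1}}\quad(1\le j\le L),\qquad w_{L+1}=0 .$$

Every arc will either be a *spine arc*, of capacity w₁, or have a *level* j ∈ [L] and capacity w_j.

We define graphs H_{L+1}, H_L, …, H₁, and call their copies *boxes*. The spine arcs of a box form a directed path, its *spine*. The box H_i also has an *input* vertex in_ν and an *output* vertex out_ν for every *name* ν in a set 𝒩_i, where

$$\mathcal N_{L+1}=\emptyset,\qquad \mathcal N_i=U\ \cup\ \big([B]\times \mathcal N_{i+1}\big).$$

In 𝒩_i, a name u ∈ U has level i, and a name (g,ν) has the level that ν has in 𝒩_{i+1}. So 𝒩_i has |U|B^{j−i} names of level j, for each j ≥ i. All arcs at in_ν and out_ν will have the level of ν.

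The box H_{L+1} is a single spine arc. For i ≤ L we build H_i in three steps.

*The spine.* List the answers as a₁, …, a_T, where T = |A|, so that the answers to each question are consecutive. The spine passes through the *junctions*

$$p_1,\ p'_1,\ p_2,\ p'_2,\ \dots,\ p_T,\ p'_T,\ p_{T+1}$$

in this order. The part between two consecutive junctions is a *segment*. Both segments that touch p′_ℓ are labeled a_ℓ.

A segment labeled a contains a private copy of H_{i+1} for each pair (r,g) with a ∈ Q_{r,g}. We call this copy a *child* of round r and column g. The segment runs through the spines of its children in nondecreasing order of round. New spine arcs, called *connectors*, join the first junction, the successive children, and the last junction. A segment with no children is a single connector.

*The arcs of level i.* Whenever a_ℓ and a_{ℓ+1} answer the same question, we add the *jumps* p_ℓ → p_{ℓ+1} and p′_ℓ → p′_{ℓ+1}. If the answers to u are a_ℓ, …, a_{ℓ′}, we add the arcs in_u → p_ℓ and p′_{ℓ′} → out_u.

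*The chains.* The children of round r and column g, taken in their order along the spine, form the *chain* (r,g). It has 2|Q_{r,g}| children. For every ν ∈ 𝒩_{i+1} we add the following arcs, all with the level of ν:

- from out_ν of each child to in_ν of the next child in its chain;
- from out_ν of the last child of chain (r,g) to in_ν of the first child of chain (r+1,g′), for all r < R and all g, g′;
- from in_{(g,ν)} of H_i to in_ν of the first child of chain (1,g), for all g;
- from out_ν of the last child of chain (R,g) to out_{(g,ν)} of H_i, for all g.

The network G consists of H₁, the source and the sink, and arcs s → in_ν and out_ν → t with the level of ν, for all ν ∈ 𝒩₁.

Every box other than H_{L+1} has between 2 and 2Z children. So G has at least 2^L and at most Z^{O(L)} arcs, and we can build it in time Z^{O(L)}. Note that at each level, the arcs that leave s have total capacity 1.

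### C. Avoidable systems

Let B′ = ⌈(1−γ)B⌉, and put

$$k_0=|U|\sum_{j=1}^{L}(B')^{j-1},\qquad F_0=\sum_{j=1}^{L}(B'/B)^{j-1}\ \ge\ (1-\gamma L)L .$$

**Lemma IV.5.** *If the system is γ-avoidable, then G has a routing of load 1 with k₀ paths and value F₀. Each path has weight w_j for some j, and it uses only arcs of level j and segments from p_ℓ to p′_ℓ in copies of H_j.*

*Proof:* Let X be a selection of density 1 that hits at most γB tests in every round. In each round r choose a set K_r of B′ columns whose tests are not hit, with K_R = K₁. Define the *good* names by 𝒢_{L+1} = ∅ and 𝒢_i = U ∪ (K₁ × 𝒢_{i+1}). By downward induction on i, we construct vertex disjoint paths in H_i from in_ν to out_ν, one for each ν ∈ 𝒢_i.

For u ∈ U, let a_ℓ be the answer that X gives to u. The path goes from in_u to the spine, takes jumps to p_ℓ, follows the segment to p′_ℓ, takes jumps to the last p′-junction of u, and ends at out_u. These paths are disjoint for different questions. They enter only children whose tests are hit by X.

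For a name (g,ν), suppose that g is the e-th smallest element of K₁. In each round r the path goes through the chain whose column is the e-th smallest element of K_r. In each child it uses the path for ν given by induction. It ends at out_{(g,ν)}, because K_R = K₁. Two such paths either use different chains, or use different names in the same children. They use no junction of H_i, and they enter only children whose tests are not hit. So all the paths are disjoint.

In H₁ there are |U|(B′)^{j−1} good names of level j. We extend their paths to s and t and give them weight w_j. ∎

### D. Unavoidable systems

The next lemma is the heart of the proof. It does not use the directions of the arcs or the capacities of the spine arcs.

**Lemma IV.6.** *Suppose that the system is γ-unavoidable, and let C ≥ 1. Let 𝒫 be a collection of weighted simple paths from s to t in G, which may use arcs in both directions. Suppose that each arc is used by at most C paths, and that the total weight on each arc of level j is at most w_j. Then the total weight of 𝒫 is at most (1+13γL)C.*

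*Proof:* Let H be a copy of H_i. A *crossing* of H is a subpath that lies in H and goes from an input of H to an output of H. Let Φ(H) be B^{i−1} times the total weight of the paths of 𝒫 that contain a crossing of H. We prove the following by downward induction on i.

> (∗) Some spine arc of H is used by at least Φ(H) − 13γC(L+1−i) paths of weight at most w_i.

Every path of 𝒫 contains a crossing of H₁. So Φ(H₁) is the total weight of 𝒫, and (∗) for i = 1 gives the lemma.

For i = L+1 we have Φ(H) = 0, and (∗) is trivial. Let i ≤ L. Fix one crossing in each path that has one. Such a path has weight at most w_i, since the arcs at the inputs of H have level at least i. Call it *wide* if its weight exceeds w_{i+1}, and *narrow* otherwise.

*The wide paths define a selection.* Let φ be B^{i−1} times the total weight of the wide paths. A wide crossing uses only spine arcs and arcs of level i. So it starts at an input of level i, moves to a junction of the form p_ℓ, and ends at out_u for some u ∈ U. The only arc of H at out_u has capacity w_i = B^{1−i}/|U|. Hence at least φ|U| different questions u occur in this way. In particular φ ≤ 1.

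Consider a wide crossing that ends at out_u. It visits the set J_u = {p′_ℓ : a_ℓ ∈ A_u}. Let p′_ℓ be its first vertex in this set. The jumps at p′_ℓ stay within J_u, so the crossing reaches p′_ℓ along one of the two segments labeled a_ℓ. A wide path cannot join a segment between its ends, because all other arcs there have level greater than i. Therefore it traverses a whole segment whose label is an answer to u.

Choose one such answer for each question that occurs. We obtain a selection X of density at least φ, such that for each a ∈ X some wide path traverses a whole segment labeled a. There is a round r in which X hits at least (φ−γ)B tests. This is trivial if φ < γ, and it follows from unavoidability otherwise. Fix this round. Let χ_g = 1 if X hits Q_{r,g}, and χ_g = 0 otherwise. Then

$$\frac1B\sum_g\chi_g\ \ge\ \varphi-\gamma . \tag{3}$$

*Almost all narrow flow passes through the chains of round r.* Let D consist of the following arcs of H:

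1) the arcs at in_u and out_u, for u ∈ U;
2) the connectors at the junctions of H;
3) the connectors that join a child of round less than r to a child of round greater than r;
4) the connectors at the children of round r.

There are 2|U| ≤ 2|A| arcs of the first kind. Each of the 2|A| segments has at most two arcs of the second kind and one of the third. Round r has 2Σ_g|Q_{r,g}| ≤ 2γB|U| children, each with two connectors. By locality,

$$|D|\ \le\ 8|A|+4\gamma B|U|\ \le\ 12\gamma B|U| .$$

At most C|D| paths use D. So the narrow paths whose crossings use D have total weight at most

$$C\,|D|\,w_{i+1}\ \le\ 12\gamma C\,B^{1-i}. \tag{4}$$

Now take a narrow crossing that avoids D. It visits no junction of H. Call a vertex *early* if it is an input of H of level greater than i, or lies in a child of round less than r. Call it *late* if it is an output of H of level greater than i, or lies in a child of round greater than r. The crossing starts at an early vertex and ends at a late one.

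After D is removed, no arc joins an early vertex to a late one, and no arc joins two chains of round r. Consider the first late vertex on the crossing, and the last early vertex before it. The part strictly between them lies in a single chain (r,g). We assign the path to this column g.

This part starts at an input of the first child of the chain and ends at an output of the last child. It moves between children only on the arcs that join the outputs of one child to the inputs of the next. It therefore contains a crossing of *every* child of the chain. Indeed, for a given child, consider the first time that the path leaves it for the next child, or for the late vertex if the child is last. It leaves from an output, and its most recent entry to the child was at an input.

Let ψ_g be B^i times the total weight of the paths assigned to g. We have shown that Φ(H′) ≥ ψ_g for every child H′ in chain (r,g). By (4),

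$$\Phi(H)\ \le\ \varphi+12\gamma C+\frac1B\sum_g\psi_g . \tag{5}$$

*Choosing a child.* By (3) and (5), some column g satisfies

$$\chi_g+\psi_g\ \ge\ \Phi(H)-13\gamma C .$$

If χ_g = 0, let H′ be any child in chain (r,g). If χ_g = 1, take a ∈ X ∩ Q_{r,g} and a segment labeled a that a wide path traverses, and let H′ be the child of round r and column g in that segment.

By induction, some spine arc of H′ is used by at least ψ_g − 13γC(L−i) paths of weight at most w_{i+1}. If χ_g = 1 then the wide path also uses this arc. It is not among the paths already counted, since its weight exceeds w_{i+1}. This proves (∗). ∎

### E. From the network to a flow

It remains to turn the capacities of G into a flow, and to choose the parameters.

*Proof of Theorem IV.1:* Given a formula of size N, let L = ⌈log₂ N⌉ and γ = 1/(21L). Apply Theorem II.2(i) with η = γ^{14}, and then Lemma IV.4 with the choice B ≤ 4Λ². This gives

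$$B=L^{O(1)},\qquad |U|\le Z=N^{O(\log L)} .$$

So G has quasi-polynomial size. Let k = k₀. Then

$$L-1\ \le\ \log_2 k\ =\ O(\log N\log L+L\log L)\ =\ O(L\log L),$$

and hence L = Ω(log k / log log k).

Add one new inner vertex z to G. Let n be the resulting number of vertices, and let ξ = w_L/n. We define a flow f as follows.

- Every arc e of G has flow c(e).
- For every arc e of G we add c(e)/ξ parallel arcs in the opposite direction, each with flow ξ.
- We add F₀/ξ parallel arcs from s to z and as many from z to t, each with flow ξ.

All these multiplicities are integers, bounded by a polynomial in the size of G. The first two items form a circulation, so f is a flow of value F = F₀.

If the formula is satisfiable, then Lemma IV.5 gives a decomposition of f into k paths with load 1.

If it is not, consider a routing of load at most C in f. Every path has an inner vertex, so there are at most Cn paths. Those that use an added arc have total weight at most Cnξ = Cw_L ≤ γC. Lemma IV.6 applies to the other paths. So the value is at most (1+14γL)C = 5C/3. Since F ≥ (1−γL)L = 20L/21, the value is at most 2CF/L. ∎

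*Proof of Theorem IV.2:* For an integer L to be chosen below, let γ = 1/⌈21L/δ⌉. We use Lemma IV.4 with R = 1, and build G.

For each name ν of H_i we define a path from in_ν to out_ν, its *lane*. The lane of u ∈ U goes from in_u to the spine, follows the spine through the segments between the first and last junctions of u, and ends at out_u. The lane of (g,ν) passes through the children of chain (1,g), using the lane of ν in each of them. We extend the lanes of H₁ to s and t, and send w_j units along each lane of level j. These lanes carry L units in total. Since R = 1, every arc of level j that is not a jump lies on exactly one of them.

To cover the jumps, we add an arc from s to the start of the spine and an arc from the end of the spine to t. For each level j we send w_j units along each of two more paths. Both follow the spine from s to t, except that the first takes all jumps p_ℓ → p_{ℓ+1} of level j, and the second takes all jumps p′_ℓ → p′_{ℓ+1} of level j.

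Let f be the sum of all these paths. It is acyclic: each input and output has one incoming and one outgoing arc, and all lanes and jumps move forward along the spine. Every arc of level j has flow exactly w_j. Each of the two new arcs has flow 2Σ_j w_j ≤ 4/|U| ≤ 4γ. Hence L ≤ F ≤ L + 4γ. Multiplying by 1/w_L makes f integral, with values polynomial in m. We keep the unscaled values in the calculations below.

Suppose that the formula is satisfiable. In every copy of H_j, each segment from p_ℓ to p′_ℓ lies on a lane of weight w_j. So the routing of Lemma IV.5 fits in f. Its value is at least

$$(1-\gamma L)L\ \ge\ (1-5\gamma L)(L+4\gamma)\ \ge\ (1-\delta)F .$$

Suppose that the formula is unsatisfiable, and consider a routing with at most C paths on each arc. The paths that use one of the two new arcs have total weight at most 8γ. Lemma IV.6 applies to the others. So the value is at most

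$$(1+13\gamma L)C+8\gamma\ \le\ (1+21\gamma L)C\ \le\ (1+\delta)CF/L .$$

We now choose L. Recall that L ≤ log₂ m = O(L log Z), and that the No case for a given L implies the No case for every smaller L.

(a) For constant L we use Theorem II.2(i) with η = γ^{14}. The reduction takes polynomial time.

(b) Let L = ⌈(log N)^{2/ε}⌉, and again use Theorem II.2(i) with η = γ^{14}. Then log Z = O(log N log L) = O(L^{ε/2} log L). The reduction takes quasi-polynomial time. For large N we have log m ≤ L^{1+ε}, so L ≥ (log m)^{1−ε}.

(c) Use Theorem II.2(ii), and let

$$\log_2 L=\Big\lfloor \frac{\log N}{(\log\log N)^{c_0+1}}\Big\rfloor .$$

Then 7q log(1/γ) = o(log N). So N^{−c₁} ≤ γ^{7q} for large N, and Lemma IV.4 applies. We have

$$\log Z=O\big(\log N\,(\log\log N)^{c_0}\big)=\log L\cdot(\log\log L)^{O(1)} .$$

Since L = N^{o(1)}, the reduction takes time 2^{N^{o(1)}}. Finally, L ≤ log₂ m gives

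$$L=\Omega\Big(\frac{\log m}{\log Z}\Big)\ \ge\ \frac{\log m}{\log\log m\cdot(\log\log\log m)^{c_3}}$$

for a suitable constant c₃. ∎

We remark that adding one arc from t to s, with flow δF, lowers the value of this flow to (1−δ)F and creates no new path from s to t. In the Yes case the resulting flow has a complete decomposition of load 1. So the bounds of Theorem IV.2 also hold, up to a factor of 1/(1−δ), for flows that have such a decomposition and become acyclic when one arc is deleted.
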